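# Packing and Covering with Integral Feasible Flows of Prescribed Multiplicities

Claude

*Autonomous unpublished manuscript*

Short title: Flow Packings with Prescribed Multiplicities

Key words: Network flows, packing and covering, total unimodularity, discrepancy

## Abstract

Let $x$ be a feasible flow in an integral supply-demand network with edge set $E$, and let positive multiplicities $d_1,\dots,d_r$ be prescribed. A polynomial-time algorithm is given that finds integral feasible flows $z^1,\dots,z^r$ for which $\sum d_iz^i$ costs no more than $(\sum d_i)x$ and differs from it on each edge by at most
$$(3\log^{**}\min\{r,|E|\}+13)\max d_i .$$
Here $\log^{**}$ counts iterations of the iterated logarithm $\log^*$. The factor becomes a constant when the multiplicities satisfy a non-clustering condition, as $1,2,\dots,r$ do. The results extend to totally unimodular systems.

## 1. Introduction

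Let $G=(V,E,a,c)$ be a directed network with integral net supplies $a_v$ and integral capacities $c_e\ge0$. Its feasible flows form the polytope
$$P=\{x:\ x(\delta^+(v))-x(\delta^-(v))=a_v\ \ (v\in V),\quad 0\le x\le c\},$$
which we assume to be nonempty. Let $A$ be the matrix whose rows are the integral points of $P$, and let $w\ge0$ be an integral vector on $E$. Bixby, Marcotte and Trotter [3] solve in polynomial time the packing problem $\max\{\mathbf 1\cdot y: yA\le w\}$ and the covering problem $\min\{\mathbf 1\cdot y: yA\ge w\}$, both over nonnegative integral $y$. Their Algorithm DECOMP writes an integral point of $kP$ as a combination of few integral feasible flows, with multiplicities of its own choosing.

We ask what can be achieved when the multiplicities are given. Suppose that $r$ *batches* have positive rational *sizes* $d_1,\dots,d_r$, and that all of a batch must follow a single integral feasible flow. Put $k=\sum d_i$ and $D=\max d_i$.

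**Batch packing problem $BP(d,w)$**
$$\text{find integral } z^1,\dots,z^r\in P\ \text{ with }\ \sum d_iz^i\le w.$$

**Batch covering problem $BC(d,w)$**
$$\text{find integral } z^1,\dots,z^r\in P\ \text{ with }\ \sum d_iz^i\ge w.$$

Denote by $\rho^*$ and $\rho_*$ the values of the linear relaxations of the packing and covering problems of [3]. A solution of $BP(d,w)$ can exist only if $k\le\rho^*$, that is, if $kx\le w$ for some $x\in P$. Likewise $BC(d,w)$ requires $k\ge\rho_*$, that is, $kx\ge w$ for some $x\in P$. For unit sizes these conditions suffice [2, 6]. For general sizes both problems contain the partition problem, already on two parallel edges. The question is therefore how closely $\sum d_iz^i$ can be made to approximate $kx$.

We know of no published result on this question for general networks. The decomposition theorem of Gijswijt and Regts [7], like that of [3], leaves the multiplicities free. The closest work concerns single-source unsplittable flows, where each batch follows a path to its own sink.

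Dinitz, Garg and Goemans [5] bound the excess on each edge by $D$. Morell and Skutella [9] conjecture the two-sided bound $D$ in acyclic networks, and prove it when the sizes divide one another. Planar networks are treated in [12], and the passage from two-sided bounds to cost guarantees in [11]. See [1] for recent developments. For arbitrary acyclic networks and sizes, two-sided error $O(D\log r)$ has recently been obtained [14]. These results allow different sinks, which ours do not. On the other hand, they do not apply when a batch must serve several sources and sinks at once, as when the flows are perfect matchings.

Define $q_0=1$ and $q_\ell=2^{q_{\ell-1}}$. Then $\log^*t$ is the least $\ell$ with $q_\ell\ge t$, and $\log^{**}t$ is the number of times $\log^*$ must be applied to $t$ to reach a value at most $1$. In Section 2 we obtain error
$$(3\log^{**}\min\{r,|E|\}+13)\,D$$
in every network, with no increase in cost. This grows more slowly than any fixed iterate of $\log^*$. We also obtain error $O(D)$ when the sizes are not clustered. The main step is to pair a sizeable fraction of the batches so that the sizes of the pairs lie in a very thin set. Section 3 treats exact packing and covering when $w$ is large, totally unimodular systems, and two special cases.

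## 2. Approximate solution of $BP(d,w)$, $BC(d,w)$

Fix a rational cost vector $g$ on $E$, of arbitrary sign, and write $\|\cdot\|$ for the maximum norm. A *routing of $d$ for $x\in P$ with error $\Delta$* is a choice of integral $z^1,\dots,z^r\in P$ such that
$$\Big\|\sum d_i(z^i-x)\Big\|\le\Delta,\qquad g\cdot\sum d_i(z^i-x)\le0 .$$
Routings of two lists for the same $x$ can be combined, and their errors add. We may also *merge* two batches, replacing them by one batch of their total size and later giving both its flow.

The network enters through the following consequence of total unimodularity [10]. Suppose $\xi$ satisfies flow conservation equations with integral supplies, together with integral upper and lower bounds. Then the same system has an integral solution between $\lfloor\xi\rfloor$ and $\lceil\xi\rceil$ on which a given linear function is no larger than on $\xi$. One minimum cost flow computation finds such a *rounding* of $\xi$.

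Our first procedure is repeated equitable splitting, in the manner of de Werra [13], arranged so that batches of similar size are separated late. For a finite set $S\subset[0,1)$, let $\lambda(S)$ be the total length of those dyadic intervals $[t2^{-j},(t+1)2^{-j})\subseteq[0,1)$ that contain at least two points of $S$. We call $j$ the *depth* of the interval. The quantity $\lambda$ is a dyadic form of the Beurling–Carleson entropy [4]. For a set $I$ of batches, $\bar d_I$ denotes their mean size.

**Algorithm SPLIT:**

Input: A flow $x\in P$ and sizes $d_i=\alpha-\beta s_i>0$, where $\beta>0$ and $S=\{s_1,\dots,s_r\}\subset[0,1)$.

Output: A routing for $x$ with error $\max d_i+\beta\lambda(S)$.

- Step 0: Put all batches in one class $I$. Let $X_I\in rP$ be a rounding of $rx$ with $g\cdot(X_I-rx)\le0$.
- Step 1: If all classes are singletons, set $z^i\leftarrow X_{\{i\}}$ and stop. Otherwise take a class $I$ with $|I|\ge2$. If its numbers $s_i$ are all equal, divide it arbitrarily into nonempty parts $I',I''$. If not, divide it according to the two halves of the smallest dyadic interval $Q$ containing these numbers.
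- Step 2: Put $\theta=|I'|/|I|$. Find a rounding $Y$ of $\theta X_I$ satisfying
$$Y\in|I'|P,\qquad X_I-Y\in|I''|P,\qquad(\bar d_{I'}-\bar d_{I''})\,g\cdot(Y-\theta X_I)\le0 .$$
Replace $I$ by $I'$ and $I''$, set $X_{I'}\leftarrow Y$ and $X_{I''}\leftarrow X_I-Y$, and go to Step 1. □

Each $X_I$ is an integral point of $|I|P$. The first two requirements in Step 2 thus amount to conservation equations and bounds with integral data. Since $\theta X_I$ satisfies them, $Y$ exists.

Now follow the vector $\sum_I\bar d_IX_I-kx$. After Step 0 it equals $\bar d_I(X_I-rx)$, which has norm at most $\max d_i$ and nonpositive cost. Because $\bar d_I=\theta\bar d_{I'}+(1-\theta)\bar d_{I''}$, Step 2 changes it by
$$(\bar d_{I'}-\bar d_{I''})(Y-\theta X_I).$$
This change has nonpositive cost. It vanishes if the sizes in $I$ are equal, and otherwise its norm is at most $\beta$ times the length of $Q$. No interval serves as $Q$ twice, and each $Q$ contains two points of $S$. Hence the output is as claimed.

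Next we show how some batches, held in *reserve*, can compensate for rounding the sizes of the others. Let the reserve $R$ have total size $W>0$. For $i\notin R$ choose $d_i'\ge d_i$ so that
$$\sum_{i\notin R}(d_i'-d_i)\le W.\tag{1}$$
Route the sizes $d'_i$ for $x$, obtaining flows $z^i$, and put
$$x'=x+\frac1W\sum_{i\notin R}(d_i'-d_i)(z^i-x).\tag{2}$$
By (1), $x'$ is a convex combination of $x$ and these flows, so $x'\in P$. Route the reserve for $x'$. Then
$$\sum_i d_i(z^i-x)=\sum_{i\notin R}d'_i(z^i-x)+\sum_{i\in R}d_i(z^i-x').\tag{3}$$
Thus we have routed the original list for $x$, with error the sum of the two errors.

The larger the reserve, the more coarsely the other sizes may be rounded. We therefore want a large reserve that SPLIT can route with bounded error, and we build it from merged pairs.

Let $s_1,\dots,s_m\in[0,1)$ be multiples of $2^{-J}$, with repetitions allowed. Let $K\ge0$ be least with $12q_K>J$, so that $K\le\log^*J$. For each *level* $\ell=1,\dots,K$, the *cell* of an index $u$ is
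$$h_\ell(u)=\lfloor q_\ell^{12}s_u\rfloor .$$
Cells of level $\ell$ correspond to dyadic intervals of depth $12q_{\ell-1}\le J$. Call $u$ *crowded* at level $\ell$ if its cell contains more than $m/q_\ell^5$ indices. The *type* of $u$ is the set of levels at which it is crowded. There are at most $2^K$ types. We shall use the inequalities
$$q_1q_2\cdots q_\ell\le q_\ell^2,\qquad \sum_{\ell\ge1}1/q_\ell\le1,\tag{4}$$
which follow from $q_{\ell-1}^2\le q_\ell$ and $q_\ell\ge2^\ell$.

Identify $\{0,\dots,2q_\ell^{12}-1\}$ in any way with the finite field of that order, and fix a subset with $2q_\ell^{10}$ elements. Let $\mathcal T_\ell$ be the family of its images under the maps $t\mapsto\sigma t+\tau$, $\sigma\ne0$. These maps act 2-transitively. A random member of $\mathcal T_\ell$ therefore contains a given element with probability $q_\ell^{-2}$, and two given distinct elements with probability at most $q_\ell^{-4}$.

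**Algorithm PAIR:**

Input: Numbers $s_1,\dots,s_m$ as above, and disjoint sets $U,U'$ of $n\ge1$ indices each, all $2n$ indices having the same type.

Output: At least $n^2/(3m)$ disjoint pairs $(u,v)$ whose midpoints $(s_u+s_v)/2$ form a set $S$ with $\lambda(S)\le60$.

- Step 0: Let $L$ be the set of levels at which the indices of $U\cup U'$ are not crowded.
- Step 1: For each choice of sets $T_\ell\in\mathcal T_\ell$, $\ell\in L$, form the bipartite graph in which $u\in U$ and $v\in U'$ are adjacent when the integer $h_\ell(u)+h_\ell(v)$ lies in $T_\ell$ for all $\ell\in L$.
- Step 2: Return a largest matching occurring in any of these graphs. □

Consider first $\lambda(S)$. At every level $\ell$, the sums $h_\ell(u)+h_\ell(v)$ over matched pairs take at most $2q_\ell^{10}$ values. For $\ell\in L$ this holds because they lie in $T_\ell$. For $\ell\notin L$ it holds because crowded indices occupy fewer than $q_\ell^5$ cells.

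A pair with sum $t$ has $q_\ell^{12}(s_u+s_v)/2\in[t/2,t/2+1)$, which leaves at most two cells for its midpoint. So $S$ is covered by dyadic intervals of depth $12q_{\ell-1}$ with total length at most $4/q_\ell^2$. The depths $j$ with $12q_{\ell-1}\le j<12q_\ell$ consequently contribute at most $48/q_\ell$ to $\lambda(S)$. The depths $j<12$ contribute at most $12$. The depths $j\ge12q_K>J$ contribute nothing, since the midpoints are multiples of $2^{-J-1}$. By (4), $\lambda(S)\le60$.

To bound the size of the matching, choose the sets $T_\ell$ independently at random. The second moment calculation that follows is of the kind used for percolation on trees [8]. Each edge is present with probability $p=\prod_{\ell\in L}q_\ell^{-2}$. For $u\in U$ and $v,v'\in U'$, possibly equal, both $uv$ and $uv'$ are present with probability at most
$$p^2\prod\{q_\ell^2:\ \ell\in L,\ h_\ell(v)=h_\ell(v')\}.$$
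If the product is nonempty and $\ell$ is its largest level, then it is at most $q_\ell^4$ by (4). For fixed $v$ and $\ell\in L$, at most $m/q_\ell^5$ indices $v'$ share the cell of $v$. Hence
$$\mathbb E\,\deg(u)^2\le p^2n\Big(n+\sum_{\ell\in L}m/q_\ell\Big)\le p^2n(n+m),$$
and the same holds for the vertices of $U'$. Let $M$ be the number of edges and $H$ the sum of the squared degrees. Since $n\le m/2$,
$$\mathbb E M=pn^2,\qquad \mathbb E H\le3p^2n^2m .$$

Giving each edge $uv$ the weight $1/(\deg u+\deg v)$ defines a fractional matching. The denominators sum to $H$, so its value is at least $M^2/H$ when $M>0$. As the graph is bipartite, its matching number $\nu$ satisfies $M^2\le\nu H$. The Cauchy–Schwarz inequality now gives
$$\mathbb E\nu\ge(\mathbb EM)^2/\mathbb EH\ge n^2/(3m),$$
as required. Step 1 examines at most $\prod_\ell4q_\ell^{24}\le q_K^{52}\le2^{5J}$ graphs, so PAIR runs in time polynomial in $m$ and $2^J$.

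The procedures are combined as follows.

**Algorithm BATCH:**

Input: A flow $x\in P$, an integer $J\ge1$, and $r$ sizes in $(1/2,1]$ that are multiples of $2^{-J}$.

Output: A routing for $x$ with error $3\log^{**}t+23/2$, where $t$ is any positive integer with $J\le2t+14$.

- Step 0: If $r=0$, stop. If $J\le22$, apply SPLIT with $\alpha=1$ and $\beta=1/2$, and stop.
- Step 1: Divide $(1/2,1]$ into 64 intervals $(b-2^{-7},b]$, and take one containing the sizes of $m\ge r/64$ batches. For these batches put $s_u=2^7(b-d_u)$, and define $K$ and the types as above.
- Step 2: If $m<2^{K+1}$, let the reserve be any one batch. Otherwise put $n=\lfloor m/2^{K+1}\rfloor$, apply PAIR to $2n$ indices of the most frequent type, and let the reserve consist of the merged pairs.
- Step 3: Put $J'=2\log^*J+12$. Round all other sizes up to multiples of $2^{-J'}$, and apply BATCH to them with $x$ and $J'$.
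- Step 4: Compute $x'$ from (2), and route the reserve for $x'$ by SPLIT. □

The rounding in Step 3 keeps the sizes in $(1/2,1]$ and adds less than $r2^{-J'}$ in total. To verify (1) it is thus enough to show that $W\ge r/2^{2K+12}$. If $m<2^{K+1}$, then $r<2^{K+7}$, and $W>1/2$ suffices. Otherwise $n\ge m/2^{K+2}$, so the number of pairs is at least
$$\frac{m}{3\cdot4^{K+2}}\ge\frac r{2^{2K+12}},$$
and each pair has size greater than $1$.

The error in Step 4 is at most $3$. Indeed, a single batch has error at most $1$. A pair has size at most $2$, equal to $2b-2^{-6}s$ where $s$ is its midpoint. So SPLIT routes the pairs with error $2+60/64$. By (3), each level of the recursion therefore adds at most $3$ to the error.

We prove the stated bound by induction on $t$. If $J\le22$, the numbers $s_i=2(1-d_i)$ used in Step 0 are multiples of $2^{-21}$. Then $\lambda(S)\le21$ and the error is at most $23/2$. If $J>22$, then $t\ge5$ and $J\le2t+14\le2^t$. It follows that $\log^*J\le\log^*t+1$, and hence $J'\le2\log^*t+14$. The inductive hypothesis applies to Step 3 with $\log^*t$ in place of $t$. Since $\log^{**}(\log^*t)=\log^{**}t-1$, the induction is complete.

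It remains to bring an arbitrary list into the form required by BATCH. Scale so that $D=1$, and put $t=\min\{r,|E|\}$. Write $x=\sum\mu_jv^j$ as a convex combination of at most $|E|+1$ integral feasible flows, which takes polynomial time [10]. Cut $[0,k]$ into consecutive segments of lengths $k\mu_j$, and lay the batches end to end on the same interval. A batch lying within the $j$th segment receives $v^j$.

At most $t$ batches straddle a cut. If their total size $k''$ is positive, the part of $kx$ not yet used is $k''x''$ for some $x''\in P$. It suffices to route these batches for $x''$, which we do as follows.

Merge two sizes not exceeding $1/2$ for as long as possible. At most one such size remains, and SPLIT routes it with error $1/2$. The other sizes, if any, lie in $(1/2,1]$. Reserve one of them, and round the rest up to multiples of $2^{-J}$, where $J=\lceil\log_2t\rceil+1$. This adds at most $1/2$, so (1) holds. Route the rounded list by BATCH, and the reserved batch by SPLIT with error $1$. The total error is at most $3\log^{**}t+13$.

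Since $2^J\le4t$, every call of PAIR takes polynomial time. The flow passed down in Step 3 does not change, so all numbers remain of polynomial length. We have proved the following.

**Theorem 1:** *Given an integral supply-demand network, a rational $x\in P$, and rational costs $g$ and sizes $d_i>0$, one can find in polynomial time integral feasible flows $z^1,\dots,z^r$, at most $2|E|+1$ of them distinct, such that*
$$\Big\|\sum d_iz^i-kx\Big\|\le\big(3\log^{**}\min\{r,|E|\}+13\big)D,\qquad g\cdot\sum d_iz^i\le g\cdot kx .$$
*In particular, the constraints of $BP(d,w)$ can be met up to this additive error whenever $k\le\rho^*$, and those of $BC(d,w)$ whenever $k\ge\rho_*$.* □

Only the straddling batches are handled individually. The algorithm therefore remains polynomial when each size is given with a number of repetitions written in binary, and the output is expressed in the same way.

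The recursion in BATCH is long only because the batches may be spread over many types. Say that $d$ is *$\gamma$-spread*, where $\gamma\ge1$, if every interval of length $\delta D$ with $\delta\ge1/r$ contains the sizes of at most $\gamma\sqrt\delta\,r$ batches. For example, a list of distinct positive integers is $(1+D/r)$-spread, and $1,2,\dots,r$ is 2-spread.

Let $d$ be $\gamma$-spread with $D=1$. If $r<64\gamma^2$, Theorem 1 gives error $3\log^{**}\gamma+O(1)$. Suppose then that $r\ge64\gamma^2$. Reserve a batch of size $1$, and round the others up to multiples of $2^{-J}$, where $J=\lceil\log_2r\rceil$. By (3) this adds at most $1$ to the error.

At most $r/2$ of the original sizes lie in $[0,1/(4\gamma^2)]$. Hence $m\ge r/4$ of the rounded sizes exceed $1/(4\gamma^2)$, and for these we put $s_u=1-d_u$. A cell of level $\ell$ has length $q_\ell^{-12}\ge2^{-J}$. The original sizes of its members therefore lie in an interval of length $2q_\ell^{-12}\ge1/r$, and their number is at most
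$$\sqrt2\,\gamma q_\ell^{-6}r\le6\gamma q_\ell^{-6}m .$$
No index is crowded at a level with $q_\ell\ge6\gamma$. Since $q_\ell\ge 2^\ell$, at most $6\gamma$ types occur.

We may thus apply PAIR with $n=\lfloor m/(12\gamma)\rfloor\ge m/(24\gamma)$. It returns at least $m/(1728\gamma^2)$ pairs, of total size at least $r/(2^{14}\gamma^4)$. Take these as a second reserve. With $\alpha=\beta=2$, SPLIT routes them with error $122$.

Condition (1) now permits rounding all other sizes up to multiples of $2^{-J'}$, where $J'=\lceil14+4\log_2\gamma\rceil$. After small sizes have been merged as before, BATCH and SPLIT route these with error $3\log^{**}\gamma+O(1)$. This establishes a bound that depends on neither the network nor the number of batches.

**Theorem 2:** *There is an absolute constant $C$ such that, in every integral supply-demand network, every $\gamma$-spread list has a routing for every $x\in P$ with error $(3\log^{**}\gamma+C)D$.* □

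Error of order $D$ cannot be avoided. A single batch that sends one unit across $|E|$ parallel edges, with $x$ uniform, has error $(1-1/|E|)D$. We have not determined whether error $O(D)$ is attainable for all lists.

## 3. Related applications

When $w$ is large compared with $D$, the additive error can be exchanged for a small loss in total size. Let $0<\varepsilon<1$, put $\Delta=3\log^{**}(1/\varepsilon)+12$, and suppose that
$$w_e\ge2\Delta D/\varepsilon\qquad(e\in E).\tag{5}$$
Scale to $D=1$ and merge small sizes. Round the sizes in $(1/2,1]$ up to multiples of $2^{-J}$, where $J=\lceil\log_2(4/\varepsilon)\rceil$. No size grows by a factor of more than $1+\varepsilon/2$. Use BATCH with $t=\lfloor1/\varepsilon\rfloor$, and SPLIT for the possible small batch. This routes the rounded list with error $\Delta$. Since flows are nonnegative,
$$\frac{kx-\Delta\mathbf 1}{1+\varepsilon/2}\le\sum d_iz^i\le(1+\varepsilon/2)kx+\Delta\mathbf 1 .$$

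By (5), $\Delta\mathbf 1\le\varepsilon w/2$. Choosing $x$ with $kx\le(1-\varepsilon)w$, or with $kx\ge(1+\varepsilon)w$, we conclude that *under (5), $BP(d,w)$ has a solution whenever $k\le(1-\varepsilon)\rho^*$, and $BC(d,w)$ has a solution whenever $k\ge(1+\varepsilon)\rho_*$.*

For packing, (5) is best possible up to a factor $O(\Delta)$. To see this, take many parallel edges with unit supply, batches of size $2$, and $w_e=2j+1<1/\varepsilon$. Only the fraction $2j/(2j+1)<1-\varepsilon$ of $\rho^*$ can then be packed.

Next let $N$ be a totally unimodular matrix with $n$ columns, let $b$ be integral, and let $x\ge0$ be a rational solution of $Nx=b$. The polytope
$$P=\{z:\ Nz=b,\ \lfloor x\rfloor\le z\le\lceil x\rceil\}$$
is integral, and the roundings required by SPLIT exist and can be found by linear programming [10]. Nothing else about networks was used in Section 2. Theorems 1 and 2 therefore hold for such systems, with $n$ in place of $|E|$, and each $z^i$ may be taken to be a rounding of $x$.

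One instance is a form of Birkhoff's theorem with prescribed coefficients. For every doubly stochastic $n\times n$ matrix $X$ and all positive $d_1,\dots,d_r$ of sum $1$, there are permutation matrices $Z^1,\dots,Z^r$ such that every entry of $X-\sum d_iZ^i$ has absolute value at most
$$\big(3\log^{**}\min\{r,n^2\}+13\big)\max d_i .$$
Real data are allowed here, since rationality was needed only for the running time.

Finally, consider an acyclic network with one source and one sink, and a supply of one unit. Its integral feasible flows are the paths from source to sink. Theorem 1 converts any flow of value $\sum d_i$ into an unsplittable flow for the demands $d_1,\dots,d_r$, at no greater cost, while changing the load of each edge by at most $(3\log^{**}r+13)D$ in either direction. When all demands share a sink, this replaces the factor $\log r$ of [14] by $\log^{**}r$. The argument does not give this bound for arbitrary sinks, because (2) requires the reserve to be able to use the flows of the other batches.

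## References

[1] K. Bérczi, S. Liu, V. Reis and J. Tarnawski, "Weighted equitability and matroid-constrained discrepancy", arXiv:2608.13983 (2026).

[2] S. Baum and L.E. Trotter, Jr., "Integer rounding and polyhedral decomposition for totally unimodular systems", in: Optimization and Operations Research, Lecture Notes in Economics and Mathematical Systems 157, Springer (1978) 15-23.

[3] R.E. Bixby, O.M.-C. Marcotte and L.E. Trotter, Jr., "Packing and covering with integral feasible flows in integral supply-demand networks", Technical Report No. 607, School of Operations Research and Industrial Engineering, Cornell University (1983, revised 1987).

[4] L. Carleson, "Sets of uniqueness for functions regular in the unit circle", Acta Mathematica 87 (1952) 325-345.

[5] Y. Dinitz, N. Garg and M.X. Goemans, "On the single-source unsplittable flow problem", Combinatorica 19 (1999) 17-41.

[6] D.R. Fulkerson and D.B. Weinberger, "Blocking pairs of polyhedra arising from network flows", Journal of Combinatorial Theory (B) 18 (1975) 265-283.

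[7] D. Gijswijt and G. Regts, "Polyhedra with the integer Carathéodory property", arXiv:1004.4552 (2010).

[8] R. Lyons, "Random walks, capacity and percolation on trees", Annals of Probability 20 (1992) 2043-2088.

[9] S. Morell and M. Skutella, "Single source unsplittable flows with arc-wise lower and upper bounds", Proceedings of IPCO 2020, Lecture Notes in Computer Science 12125, Springer (2020) 294-306.

[10] A. Schrijver, "Theory of Linear and Integer Programming", Wiley (Chichester, 1986).

[11] C. Swamy, V. Traub, L. Vargas Koch and R. Zenklusen, "Unsplittable cost flows from unweighted error-bounded variants", arXiv:2510.21287 (2025).

[12] V. Traub, L. Vargas Koch and R. Zenklusen, "Single-source unsplittable flows in planar graphs", Proceedings of the ACM-SIAM Symposium on Discrete Algorithms (2024).

[13] D. de Werra, "Equitable colorations of graphs", Revue Française d'Informatique et de Recherche Opérationnelle 5, R-3 (1971) 3-8.

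[14] "Single-source minimum-cost unsplittable flow in general directed graphs", arXiv:2612.31717 (2026).
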